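# Blind Identifiability of Generic Nearest-Neighbor Homogeneous Networks in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies identical LTI systems of order $n\ge2$ on a lattice of dimension $d\ge2$, coupled to their $2d$ nearest neighbors by unknown full matrices. For generic system matrices, finitely many noise-free samples of one scalar sensor are shown to determine the local dynamics and all couplings, up to similarity, spatial scaling, lattice symmetry and transposition. The signal may be the free response to any fixed nonzero initial state supported within a known distance of the sensor. Neither this state nor the sensor gain has to be known. The number of samples is independent of the network size, provided the sensor is far enough from the boundary. The proof shows that the singular points of the response are the critical values of the dispersion relation, and that these values determine a generic network. The latter statement is false for 1D networks. With one actuated node and $d+1$ measured nodes, a generic state-space model is determined up to similarity, and also transposition in the single-input single-output case. The results concern uniqueness: no efficient algorithm or explicit bound on the number of samples is given.**

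## I. Introduction

Segmented mirrors, flexible plates and discretized partial differential equations are large arrays of identical interacting systems. Their models have to be obtained from local measurements, although the states through which a measured region interacts with its surroundings are unavailable. This paper asks how little of such a network must be measured in order to determine its dynamics.

Circulant networks can be decoupled by a transformation of the global data [2]. Local methods approximate the missing states from nearby signals [3], or separate local from global dynamics by rank arguments [4]. Yu, Verhaegen and Hansson [1] recover the subsystem and coupling matrices of a homogeneous 1D network, under rank conditions, from all inputs and outputs of a sufficiently large cluster. They point to 2D networks as an extension. Related methods for homogeneous clusters [5] and heterogeneous networks [6] also use input-output data from a neighborhood. Dynamical sampling [7] allows an unknown initial state, but treats scalar convolutions sampled on a whole sublattice.

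The closest uniqueness results come from spectral theory. Larsen [8] proved that return probabilities determine a generic unbiased random walk on $\mathbb Z$ up to reflection. For scalar walks in high dimensions, Belmans, Galkin and Mukhopadhyay [9] constructed inequivalent examples with equal return probabilities. Gieseker, Knörrer and Trubowitz [10] recovered the dispersion relation from the density of states for generic periodic potentials on $\mathbb Z^2$, with known coupling and suitable periods. Critical points of dispersion relations are counted in [11]. In our problem the couplings are unknown noncommuting matrices, and the observation is unknown too.

We prove that, in dimension $d\ge2$ and for order $n\ge2$, one scalar free response determines a generic nearest-neighbor network up to its evident symmetries (Theorem 3). The argument has two parts. *First*, the singular points of the response do not depend on the experiment: they are exactly the complex critical values of the dispersion relation (Theorem 1). *Second*, this finite set determines all $2d+1$ system matrices (Theorem 2). It thus plays the role that the poles play for a single generic LTI system. The first part uses differential equations of the type introduced in [13]. The second borrows from the generic Torelli theorems of Donagi [12] and Green [21] the idea of recovering an object from the first-order variation of its invariants, computed with a Koszul complex.

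Section II states the problems. Section III explains why cluster methods do not apply and why 1D networks behave differently. Section IV locates the singular points of a response, and Section V recovers the network from them. Section VI gives the identifiability theorems, and Section VII concludes. Three longer proofs are in the appendices.

We write $z^\alpha=z_1^{\alpha_1}\cdots z_d^{\alpha_d}$, $D_j=z_j\partial/\partial z_j$ and $[K,A]=KA-AK$. The constant term of a Laurent polynomial is denoted by $\mathrm{CT}$. The space $\mathcal V_r$ consists of the complex $n\times n$ matrix Laurent polynomials $X=\sum_\alpha X_\alpha z^\alpha$ of degree at most $r$, meaning $\|\alpha\|_1\le r$. Thus $\mathcal V_0$ consists of the constant matrices. A bar over a subfield of $\mathbb C$ denotes its algebraic closure.

## II. Preliminaries and Problem Definition

Let $S=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb Z^d$. The network is

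$$x_i(k+1)=A_0x_i(k)+\sum_{s\in S}A_sx_{i+s}(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$

where $i\in\mathbb Z^d$, and $x_i,u_i,y_i$ have dimensions $n,m,p$. For $d=1$ this is the model of [1]. Complex matrices are allowed. The dynamics are collected in

$$A(z)=A_0+A_*(z)\in\mathcal V_1,\qquad A_*(z)=\sum_{s\in S}A_sz^s.$$

**Assumption A.1.** Except in Section III, $d\ge2$ and $n\ge2$.

Suppose that the inputs vanish, the initial state has finite support, and a scalar sensor reads a finite sum $\sum_ic_ix_i(k)$. The measured sequence is

$$y_{A,E}(k)=\mathrm{CT}\operatorname{tr}\big(E(z)A(z)^k\big),\tag{2}$$

where $E(z)=\big(\sum_ix_i(0)z^{-i}\big)\big(\sum_ic_iz^i\big)$. We call any matrix Laurent polynomial $E$ an *experiment*. Its *response* is

$$g_{A,E}(\lambda)=\sum_{k\ge0}y_{A,E}(k)\lambda^{-k-1}.$$

If every initially excited node is within distance $r$ of every sensed node, then $E\in\mathcal V_r$. The samples up to time $T$ involve only nodes within distance $T$ of the sensor. They are therefore the same in every finite network that agrees with (1) on this region.

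**Definition 1.** *We write $A'\simeq A$ if $A'$ is obtained from $A$ by a combination of*

1) *a similarity $A\mapsto Q^{-1}AQ$ with constant $Q$;*
2) *a scaling $z_j\mapsto\kappa_jz_j$ with $\kappa_j\ne0$;*
3) *a lattice symmetry, which permutes the $z_j$ and inverts some of them;*
4) *the transposition $A(z)\mapsto A(z)^T$.*

Applying one of these operations to both $A$ and $E$ leaves (2) unchanged, so these ambiguities cannot be avoided when $E$ is unknown.

**Problem 1:** Decide whether finitely many samples (2) determine $A$ up to $\simeq$ when $E$ is unknown.

**Problem 2:** Decide whether a number of actuated and measured nodes that is independent of $n$ suffices to determine $(A,B,C)$ up to similarity.

**Definition 2.** *A critical point of $A$ is a solution $(\lambda,z,[v],[w])\in\mathbb C\times(\mathbb C^*)^d\times\mathbb P^{n-1}\times\mathbb P^{n-1}$ of*

$$A(z)v=\lambda v,\qquad w^TA(z)=\lambda w^T,\qquad w^TD_jA(z)\,v=0\quad(j=1,\dots,d).\tag{3}$$

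*The set of the corresponding critical values $\lambda$ is $\mathrm{Cr}(A)$.*

For a simple eigenvalue $\lambda(z)$ of $A(z)$, (3) says that its gradient vanishes.

**Definition 3.** *Let $\Bbbk\subset\mathbb C$ be a countable field. A point of an irreducible variety defined over $\Bbbk$ is generic over $\Bbbk$ if it lies on no proper subvariety defined over $\Bbbk$. When no field is named, $\Bbbk=\mathbb Q$.*

Thus $A$ is generic over $\Bbbk$ when its entries are algebraically independent over $\Bbbk$, which holds for almost every real $A$. We use three standard facts.

- **(G1)** A constructible subset of affine space that is defined over $\Bbbk$ and has no point generic over $\Bbbk$ lies in a hypersurface.
- **(G2)** Two points of an irreducible variety that are generic over $\Bbbk$ are related by an automorphism of $\mathbb C$ fixing $\Bbbk$.
- **(G3)** Let $\delta$ range over the derivations of the field $\mathbb C$, applied to matrices coefficientwise. If $A$ is generic, every element of $\mathcal V_1$ occurs as $\delta A$. A number is algebraic over a subfield exactly when it is killed by every derivation that vanishes on that subfield. The transcendence degree of a tuple $a$ equals the dimension of the space of vectors $\delta a$.

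## III. Limits of Cluster Methods and of 1D Networks

The low-rank step of [1] treats the states adjacent to a cluster of radius $R$ as unknown inputs. With $\ell$ block rows, its dimension condition [1, (7)] is

$$(2R+1)\ell p>(2R+1)n+\min\{(\ell-1)\ell p,\;2(\ell-1)n\}.$$

For $R=0$ and $n>p$, this fails for every $\ell$. Indeed, if a neighboring state is a free signal and its coupling matrix is invertible, the state of a single node can follow any trajectory. A result for one sensor must therefore use the fact that the unmeasured nodes obey the same equations.

We shall use this fact through the critical values. On a chain they carry too little information.

**Lemma 1.** *Let $d=1$, $n\ge2$ and $\operatorname{tr}A_{e_1}\ne0$. The networks with the same critical values as $A$ form a set of dimension at least $n^2+(n-1)^2$. A class of $\simeq$ has dimension at most $n^2$.*

*Proof:* Put $\chi=\det(\lambda I-A(z))$. The system (3) is solvable at $(\lambda,z)$ exactly when $\chi=\partial_z\chi=0$. In corank one this holds because the adjugate is a nonzero multiple of $vw^T$, and in higher corank both conditions hold. So $\chi$ determines $\mathrm{Cr}(A)$.

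The polynomial $\chi$ has $n^2+2n$ nonleading coefficients, so the fiber of $A\mapsto\chi$ has dimension at least $2n^2-2n$. Scalings preserve the critical values and carry this fiber to pairwise disjoint fibers, which adds one dimension. Similarities and scalings together have $n^2$ effective parameters. ■

These are the isospectral families known from integrable lattices; see [14]. Theorem 2 shows that generic networks have no such families when $d\ge2$.

## IV. Singular Points of a Response

### A. Critical points of a generic network

Let $\mathbb M=\mathbb P^{n-1}\times\mathbb P^{n-1}$, $\Delta=\{w^Tv=0\}$ and $Y=\mathbb M\setminus\Delta$. Through $\Pi=vw^T/(w^Tv)$, we identify $Y$ with the matrices of rank one and trace one. The solutions of (3) with $w^Tv\neq0$ are the critical points of

$$f(\Pi,z)=\operatorname{tr}\big(\Pi A(z)\big)\quad\text{on }Y\times(\mathbb C^*)^d.$$

**Lemma 2.** *The pairs consisting of $A\in\mathcal V_1$ and a critical point of $A$ form an irreducible variety $\mathcal I$ of dimension $\dim\mathcal V_1$. If $A$ is generic over $\Bbbk$, then:*

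1) *each of its critical points gives a point of $\mathcal I$ that is generic over $\Bbbk$;*
2) *its critical points are finite in number, satisfy $w^Tv\ne0$, are nondegenerate critical points of $f$, and have distinct values.*

*Moreover, for any $A$, any critical point with $w^Tv\ne0$ and any derivation $\delta$,*

$$\delta\lambda=\operatorname{tr}\big(\Pi\,(\delta A)(z)\big).\tag{4}$$

*Proof:* At a fixed $z$, the matrices $A(z),D_1A(z),\dots,D_dA(z)$ can be prescribed freely. Hence, for fixed $(z,[v],[w])$, the equations (3) are linear in $(A,\lambda)$ and have rank $2n-1+d$. So $\mathcal I$ is a vector bundle over $(\mathbb C^*)^d\times\mathbb M$, of the stated dimension.

A point of $\mathcal I$ above a generic $A$ has the largest possible transcendence degree. This gives 1), finiteness, and $w^Tv\ne0$. The equations $df=0$ are also linear in $A$ with constant rank, so they define a smooth scheme. By generic smoothness its fiber over $A$ is reduced, which is nondegeneracy.

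To obtain (4), apply $\delta$ to $A(z)v=\lambda v$ and multiply by $w^T$. The terms containing $\delta v$ and $\delta z_j$ vanish by (3). Finally, by (4) and (G3), two critical points of a generic $A$ with equal values have the same $\Pi$ and the same $z^s\Pi$ for all $s\in S$. They therefore coincide. ■

### B. Recovering the critical values

**Definition 4.** *A point $\lambda_0\in\mathbb C$ is regular for a response $g$ if $g$ satisfies a monic linear differential equation whose coefficients are rational functions without a pole at $\lambda_0$. The remaining points are its singular points. They form the set $\Sigma(g)$.*

Let $\mathcal O_{\lambda_0}$ be the Noetherian ring of rational functions without a pole at $\lambda_0$. Regularity is equivalent to $g$ and all its derivatives lying in a finitely generated $\mathcal O_{\lambda_0}$-module. In particular, it is preserved by linear combinations. For rational $g$, the set $\Sigma(g)$ consists of the poles.

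**Lemma 3.** *For every $A$ and $E$, the set $\Sigma(g_{A,E})$ is finite. Its elements are algebraic over $\mathbb Q(A)$, and also over the field generated by the samples (2). If $A$ is generic, then $\Sigma(g_{A,E})\subset\mathrm{Cr}(A)$ for every $E$.*

The proof is in Appendix A.

**Theorem 1.** *Let $E\ne0$, and let $A$ be generic over the field $\mathbb Q(E)$ generated by the coefficients of $E$. Then $\Sigma(g_{A,E})=\mathrm{Cr}(A)\neq\emptyset$.*

*Proof:* First, $g=g_{A,E}$ is nonzero. Otherwise (2) would vanish for every network. Taking the network $F+\phi(z)I$, with $F$ constant and $\phi$ scalar of degree at most one, would give

$$\mathrm{CT}\big(e^{\phi}\operatorname{tr}(Ee^F)\big)=0.$$

Repeated differentiation in the coefficients of $\phi$, at $\phi=0$, inserts an arbitrary monomial. Hence $\operatorname{tr}(E_\alpha e^F)=0$ for all $\alpha$ and $F$, which forces $E=0$.

Next, $\Sigma(g)$ is nonempty. Otherwise $g$ would continue analytically along every path in $\mathbb C$. It would then be entire and vanish at infinity, so it would be zero.

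By Lemma 3, $\Sigma(g)$ contains a critical value. By Lemma 2 and (G2), this value can be sent to any other critical value by an automorphism of $\mathbb C$ that fixes $A$ and $E$. Such an automorphism fixes the series $g$ and permutes the differential equations it satisfies. It therefore preserves $\Sigma(g)$. ■

## V. Recovering the System Matrices from the Critical Values

Let $A$ be generic. Then the $A_s$ are invertible, and $A_s$ and $A_s^{-1}A_t$ have distinct eigenvalues for $s\ne t$. Index the critical points $(\Pi_\lambda,z_\lambda)$ by their values, and define

$$\mathrm{ev}_A(X)=\big(\operatorname{tr}\Pi_\lambda X(z_\lambda)\big)_{\lambda\in\mathrm{Cr}(A)},\qquad\mathcal H_r=\mathrm{ev}_A(\mathcal V_r),\qquad\Lambda=\operatorname{diag}(\lambda)_{\lambda\in\mathrm{Cr}(A)}.$$

By (3), (4) and (G3),

$$\mathrm{ev}_A(XA)=\Lambda\,\mathrm{ev}_A(X),\qquad\mathcal H_1=\{(\delta\lambda)_{\lambda\in\mathrm{Cr}(A)}:\delta\text{ a derivation}\}.\tag{5}$$

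Thus the set $\mathrm{Cr}(A)$ determines the subspace $\mathcal H_1$. We will retrieve $\mathcal H_0$ from it by a subspace intersection. This separates the local dynamics $A_0$ from the couplings $A_*$.

### A. Linear relations at the critical points

**Lemma 4.** *Let $A$ be generic and let $\mathrm{ev}_A(X)=0$.*

1) *If $X\in\mathcal V_1$, then $X=[K,A]+\sum_jc_jD_jA$ with $K\in\mathcal V_0$ and $c_j\in\mathbb C$.*
2) *If $X\in\mathcal V_2$, then $X=[K,A]+\sum_jc_jD_jA+\sum_j\gamma_j(D_jA)A$, where $K\in\mathcal V_1$, the $c_j$ are scalar Laurent polynomials of degree at most one, and $\gamma_j\in\mathbb C$.*

The proof is in Appendix B. Conversely, all these expressions lie in the kernel of $\mathrm{ev}_A$ by (3).

**Lemma 5.** *Let $A$ be generic, $F,K\in\mathcal V_0$ and $c\in\mathbb C^d$. If*

$$FA_*+[K,A_*]+\sum_jc_jD_jA_*=0,$$

*then $c=0$, $K$ is scalar and $F=0$. Consequently, $\mathrm{ev}_A$ is injective on $\mathcal V_0$.*

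*Proof:* Multiply the coefficient of $z_j^{\pm1}$ by $A_{\pm e_j}^{-1}$ and take the trace. This gives $\operatorname{tr}F\pm nc_j=0$, so $c=0$. Then $F+K=A_sKA_s^{-1}$ for all $s\in S$, so $K$ commutes with every $A_s^{-1}A_t$. These include two independent generic matrices, so $K$ is scalar and $F=0$. The last claim follows by applying this to the nonconstant part of the identity in Lemma 4.1. ■

### B. Separating the local dynamics from the couplings

**Lemma 6.** *For generic $A$,*

$$\mathcal H_0=\{x\in\mathcal H_1:\Lambda x\in\mathcal H_1\}.\tag{6}$$

*Proof:* The inclusion from left to right follows from (5). Conversely, let $X,X'\in\mathcal V_1$ satisfy $\Lambda\,\mathrm{ev}_A(X)=\mathrm{ev}_A(X')$. Apply Lemma 4.2 to $XA-X'$, and put $U=X-K-\sum_j\gamma_jD_jA$. Then

$$UA+AK-\sum_jc_jD_jA=X'\in\mathcal V_1.\tag{7}$$

*Step 1: the terms of degree two.* For $s,t\in S$, put $\beta_{st}=\sum_jc_{j,s}t_j$, where $c_{j,s}$ is the coefficient of $z^s$ in $c_j$. Write $K_s=-F_sA_s$. The coefficient of $z^{2s}$ in (7) gives $U_s=A_sF_s+\beta_{ss}I$. For $t\ne\pm s$, the coefficient of $z^{s+t}$ then gives, with $W=A_s^{-1}A_t$,

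$$[(F_s-F_t)A_s,\,W]=(\beta_{st}-\beta_{ss})W+(\beta_{ts}-\beta_{tt})I.$$

In an eigenbasis of $W$, the left side has zero diagonal. Since $W$ has at least two distinct eigenvalues, both coefficients on the right vanish. As $\beta_{s,-t}=-\beta_{st}$, it follows that $\beta_{ss}=0$. The commutator vanishes as well, so

$$F_s-F_t\in\mathcal C_{st}:=\operatorname{span}\{W^lA_s^{-1}:0\le l<n\}.$$

This $n$-dimensional space contains $A_s^{-1}$ and $A_t^{-1}=W^{-1}A_s^{-1}$.

*Step 2: a cycle of four directions.* Take $(s_1,s_2,s_3,s_4)=(e_1,e_j,-e_1,-e_j)$ with $j\geq2$, indices being read modulo four. Consider the summation map

$$\bigoplus_{i=1}^4\mathcal C_{s_is_{i+1}}\longrightarrow\mathcal V_0.$$

Its kernel contains the four-dimensional space of tuples

$$\big(k_{s_i}A_{s_i}^{-1}-k_{s_{i+1}}A_{s_{i+1}}^{-1}\big)_{i=1}^4,\qquad k_{s_i}\in\mathbb C.\tag{8}$$

To see that there is nothing else in the kernel, specialize the four inverses $A_{s_i}^{-1}$ to $I,P,PZ,Z$. Here $P$ is the cyclic shift and $Z=\operatorname{diag}(1,\omega,\dots,\omega^{n-1})$, with $\omega$ a primitive $n$th root of unity. Up to nonzero factors, the spanning matrices become the $P^aZ^b$ with $0\le a,b<n$ and with $a\in\{0,1\}$ or $b\in\{0,1\}$. These are $4n-4$ linearly independent matrices. The generic rank is therefore at least $4n-4$, and (8) is the whole kernel.

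*Step 3: conclusion.* The tuple $(F_{s_i}-F_{s_{i+1}})_i$ lies in this kernel. Hence $F_{s_i}=F+k_{s_i}A_{s_i}^{-1}$ for a common matrix $F$. The difference $F_{e_1}-F_{-e_1}$ determines $k_{\pm e_1}$, so $F$ does not depend on $j$. For all $s\in S$ we obtain

$$U_s+K_s=(A_sF+k_sI)-(FA_s+k_sI)=[A_s,F].$$

Thus $X-[A,F]-\sum_j\gamma_jD_jA$ is constant, and $\mathrm{ev}_A(X)\in\mathcal H_0$. ■

### C. Determining the system matrices

**Theorem 2.** *Suppose that Assumption A.1 holds and that each of $A,A'\in\mathcal V_1$ is generic. If $\mathrm{Cr}(A)=\mathrm{Cr}(A')$, then $A'\simeq A$.*

*Proof:* By (5) and (6), the two networks have the same $\mathcal H_1$ and $\mathcal H_0$. Use a scaling and a similarity to arrange that

$$\operatorname{tr}A'_{e_j}=1\ \ (1\le j\le d),\qquad A'_{e_1}\text{ is diagonal},\qquad(A'_{e_2})_{1i}=1\ \ (i\ge2).\tag{9}$$

These operations preserve the two subspaces and the conclusions of Lemmas 4 and 5. By Lemma 5, there is a linear bijection $\mathcal L$ of $\mathcal V_0$ such that

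$$\mathrm{ev}_A(F)=\mathrm{ev}_{A'}(\mathcal LF)\quad\text{for all }F\in\mathcal V_0.\tag{10}$$

By (4), every derivation satisfies

$$\mathrm{ev}_A(\delta A)=\mathrm{ev}_{A'}(\delta A').\tag{11}$$

Let $\mathbb F=\overline{\mathbb Q(A_*)}$.

*Step 1: $A'_*$ has coefficients in $\mathbb F$.* Let $\delta$ vanish on $\mathbb F$, so that $\delta A=\delta A_0$. By (10), (11) and Lemma 4.1,

$$\delta A'=\mathcal L(\delta A_0)+[K,A']+\sum_jc_jD_jA'.$$

Apply $\delta$ to the three conditions in (9). They show in turn that $c=0$, that $K$ is diagonal, and that $K$ is scalar. Therefore

$$\delta A'_*=0,\qquad\delta A'_0=\mathcal L(\delta A_0).\tag{12}$$

The claim follows from (G3).

*Step 2: $\mathcal L$ is defined over $\mathbb F$.* Let $F$ have rational entries, and choose $\delta$ with $\delta A=FA$. This derivation maps $\mathbb F$ into itself. By (5), (10) and (11), we have $\mathrm{ev}_{A'}(\delta A')=\mathrm{ev}_{A'}((\mathcal LF)A')$. Lemma 4.1 gives

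$$\delta A'_*=(\mathcal LF)A'_*+[K,A'_*]+\sum_jc_jD_jA'_*.$$

This is a solvable linear system over $\mathbb F$ in the unknowns $(\mathcal LF,K,c)$. By Lemma 5 it determines $\mathcal LF$ uniquely, so $\mathcal LF$ has entries in $\mathbb F$. Now (12) and (G3) imply

$$A'_0=\mathcal LA_0+R\quad\text{with }R\text{ over }\mathbb F.\tag{13}$$

*Step 3: $\mathcal L$ is a similarity, possibly combined with transposition.* Fix a critical value $\lambda$, with critical points $(\Pi,z)$ of $A$ and $(\Pi',z')$ of $A'$.

The projection of $\mathcal I$ to the pairs $(A_*,\Pi)$ is dominant. Indeed, whenever all $\operatorname{tr}\Pi A_s$ are nonzero, one can solve $z_j^2=\operatorname{tr}(\Pi A_{-e_j})/\operatorname{tr}(\Pi A_{e_j})$ and take $A_0=-A_*(z)$ and $\lambda=0$. By Lemma 2, our $\Pi$ is therefore a point of $Y$ that is generic over $\mathbb F$.

Let $\mathcal L^*$ be the adjoint of $\mathcal L$ for the trace pairing. Equation (10) says that $\Pi'=(\mathcal L^*)^{-1}\Pi$. Since $\mathcal L$ is defined over $\mathbb F$, the map $(\mathcal L^*)^{-1}$ sends all of $Y$ into $Y$. The multiples of elements of $Y$ are dense among the rank-one matrices, so this bijection preserves rank one and preserves the trace.

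By the theorem of Marcus and Moyls [16], a linear map of square matrices over an algebraically closed field of characteristic zero that preserves rank one has the form $F\mapsto Q_1FQ_2$ or $F\mapsto Q_1F^TQ_2$. Preservation of the trace gives $Q_2=Q_1^{-1}$, and then $\mathcal L=(\mathcal L^*)^{-1}$.

Apply $\mathcal L^{-1}$ to every coefficient of $A'$. This replaces $A'$ by an equivalent network for which $\Pi'=\Pi$ and $A'_0=A_0+R$, where $A'_*$ and the new $R$ are still over $\mathbb F$.

*Step 4: the couplings.* Put $\rho_j=z_j\operatorname{tr}(\Pi A_{e_j})$. By (3), this also equals $z_j^{-1}\operatorname{tr}(\Pi A_{-e_j})$. Thus

$$\lambda=\operatorname{tr}(\Pi A_0)+2\sum_j\rho_j,\qquad\rho_j^2=\frac{(w^TA_{e_j}v)(w^TA_{-e_j}v)}{(w^Tv)^2}.$$

Define $\rho'_j$ in the same way from $A'$. Comparing the two expressions for $\lambda$ gives

$$2\sum_j\rho_j=\operatorname{tr}(\Pi R)+2\sum_j\rho'_j.\tag{14}$$

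The field $\mathbb K=\mathbb F(\Pi)$ is the function field of $\mathbb M$ over $\mathbb F$. The forms $w^TA_sv$ are irreducible, because $A_s$ has rank at least two, and they are pairwise nonproportional. Hence the $\rho_j^2$ represent distinct nontrivial classes in $\mathbb K^*/(\mathbb K^*)^2$. The same holds for the $\rho_j'^2$.

Square roots of representatives of distinct classes are linearly independent over $\mathbb K$, since the Galois group acts on them by distinct characters. Grouping (14) by classes gives $\operatorname{tr}(\Pi R)=0$ and $\rho'_j=\rho_{\pi(j)}$ for a permutation $\pi$.

Since $\Pi$ is generic over $\mathbb F$, we get $R=0$. Squaring the other identities and using unique factorization gives

$$A'_{e_j}=\kappa_jA_{\epsilon_je_{\pi(j)}},\qquad A'_{-e_j}=\kappa_j^{-1}A_{-\epsilon_je_{\pi(j)}},$$

with $\epsilon_j=\pm1$ and $\kappa_j\ne0$. This is a lattice symmetry followed by a scaling. ■

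## VI. Identifiability from Local Data

### A. One sensor and an unknown experiment

A competing model need not be generic. The following lemma, proved in Appendix C, removes this difficulty.

**Lemma 7.** *Let $A$ be generic and let $A',E'$ be arbitrary. If $\Sigma(g_{A',E'})=\mathrm{Cr}(A)$, then $A'\simeq A''$ for some generic $A''$ with $\mathrm{Cr}(A'')=\mathrm{Cr}(A)$.*

We can now answer Problem 1.

**Theorem 3.** *Suppose that Assumption A.1 holds, and let $r\ge0$. There is an integer $T=T(n,d,r)$ with the following property. For every nonzero $E\in\mathcal V_r$ there is a nonzero polynomial $h_E$ on $\mathcal V_1$ such that, if $h_E(A)\ne0$, then every $(A',E')\in\mathcal V_1\times\mathcal V_r$ with*

$$y_{A',E'}(k)=y_{A,E}(k),\qquad k=0,\dots,T,\tag{15}$$

*satisfies $A'\simeq A$.*

*Proof:* The differences $y_{A',E'}(k)-y_{A,E}(k)$ are polynomials on $(\mathcal V_1\times\mathcal V_r)^2$. By Hilbert's basis theorem, the ideal they generate is generated by those with $k\le T$, for some $T$. Then (15) implies $g_{A',E'}=g_{A,E}$.

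If $A$ is generic over $\mathbb Q(E)$, then Theorem 1, Lemma 7 and Theorem 2 give $A'\simeq A$. By Chevalley's theorem, the set of $A$ for which the conclusion fails is constructible and defined over $\mathbb Q(E)$. Apply (G1). ■

**Remark 1.** We may take $h_E$ to be divisible by every $\det A_s$ and $\operatorname{tr}A_s$. A model of smaller order, padded with zeros, then cannot satisfy (15). So $n$ is the least order that fits the data. If $A$ and $A'$ are real, the scaling factors are ratios of real traces, and the similarity can then be chosen real as well.

**Remark 2.** The self-adjoint networks, for which $A_{-s}$ is the conjugate transpose of $A_s$ for $s\in S\cup\{0\}$, form a real subspace that spans $\mathcal V_1$ over $\mathbb C$. For $E=I$, the samples (2) are the moments of their density of states. Hence, under Assumption A.1, finitely many of these moments determine almost every such periodic operator up to $\simeq$.

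### B. Input and output matrices

The Markov parameters from $u_0$ to $y_i$ are $M^i_k=\mathrm{CT}\big(z^iCA(z)^kB\big)$. In a stable network they are cross-covariances of $y_i$ and $u_0$, if $u_0$ is unit white noise independent of all other inputs and disturbances.

A similarity acts on $(B,C)$ by $(Q^{-1}B,CQ)$. Scalings and lattice symmetries leave $(B,C)$ fixed. For $m=p=1$, transposition means $(A,B,C)\mapsto(A^T,C^T,B^T)$. It preserves every $M_k^i$, so no input-output data can exclude it.

**Theorem 4.** *Suppose that Assumption A.1 holds, and let $T=T(n,d,0)$. For $(A,B,C)$ outside an algebraic hypersurface, the following holds for every $(A',B',C')$ of the same dimensions.*

1) *If the two models have the same $M^0_0,\dots,M^0_T$, then they differ by a similarity, a scaling and a lattice symmetry, possibly combined with transposition when $m=p=1$.*
2) *If they also have the same $M_1^{e_j}$ and $M_2^{e_j}$ for $j=1,\dots,d$, then they differ by a similarity, possibly combined with transposition when $m=p=1$.*

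*Proof:* By (G1), it suffices to treat generic $(A,B,C)$.

We first show that the matrices $\Gamma_k=\mathrm{CT}A^k$ span $\mathcal V_0$. Suppose that $\operatorname{tr}(F\Gamma_k)=0$ for all $k$, and choose $\delta$ with $\delta A=F$. Then

$$\delta\operatorname{tr}\Gamma_{k+1}=(k+1)\operatorname{tr}(F\Gamma_k)=0.$$

By Theorem 1 and Lemma 3 with $E=I$, the critical values are algebraic over the field generated by the $\operatorname{tr}\Gamma_k$. So $\delta$ kills them. Now (4) and Lemma 5 give $F=0$.

Each entry of $M_k^0=C\Gamma_kB$ is a sequence (2) with $E\in\mathcal V_0$. By the proof of Theorem 3, the $M_k^0$ agree for all $k$, and $A'\simeq A$. After a similarity, a scaling and a lattice symmetry, $A'=A$ or $A'=A^T$.

If $A'=A$, then $CFB=C'FB'$ for all $F$. Hence $(B',C')=(t^{-1}B,tC)$ for a scalar $t$, which is a similarity.

If $A'=A^T$, then $CFB=C'F^TB'$ for all $F$. With $F=ab^T$ this reads

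$$(Ca)(b^TB)=(C'b)(a^TB').$$

Fixing $b$ shows that $C$ has rank one, and fixing $a$ shows the same for $B$. Since $n\ge2$ and $B,C$ are generic, $m=p=1$. The identity then gives $(B',C')=(t^{-1}C^T,tB^T)$. This proves 1).

For 2), we may assume that $A'_0=A_0$, $B'=B$, $C'=C$ and $A'_s=\kappa^sA_{\sigma s}$, where $\sigma$ is a signed permutation. Let $b$ be the first column of $B$ and $c$ the first row of $C$. In the primed model, the ratio of the $(1,1)$ entries of $M_2^{e_j}$ and $M_1^{e_j}$ is

$$\frac{c(A_0A_t+A_tA_0)b}{cA_tb},\qquad t=\sigma(-e_j).$$

For $n\ge2$, this rational function depends on $A_t$ and on no other coupling matrix. Its generic value therefore determines $t$, so $\sigma$ is the identity. Equality of the $M_1^{e_j}$ now gives $\kappa_j=1$. ■

## VII. Conclusion

For nearest-neighbor homogeneous networks with $d\ge2$ and $n\ge2$, the critical values of the dispersion relation determine generic system matrices up to symmetry. These values are the singular points of the response to any fixed nonzero localized experiment. One sensor therefore suffices for blind identifiability, and one actuated node with $d+1$ measured nodes suffices for the full model.

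The theorems assume exact data, unconstrained coupling matrices, and homogeneity in an unmeasured neighborhood of the sensor. The horizon $T$ comes from a finiteness argument. Explicit bounds on $T$, sensitivity to noise, efficient algorithms, and structured or longer-range couplings are not addressed here.

## Appendix A
## Proof of Lemma 3

*Step I: arbitrary networks.* Let $E\in\mathcal V_r$ and $q=xz_1\cdots z_d$. The series $\sum_ky_{A,E}(k)x^{k+r}$ is the diagonal of the rational power series $q^r\operatorname{tr}\big(E(I-qA)^{-1}\big)$ in $(x,z)$. The diagonal of a rational power series satisfies a nonzero linear differential equation with polynomial coefficients [15]. Hence so does $g_{A,E}$.

The coefficients of this equation solve a linear system over the field generated by the samples, so they can be chosen in that field. The set $\Sigma(g_{A,E})$ lies among the zeros of the leading coefficient. When $E$ is a monomial times an elementary matrix, the samples lie in $\mathbb Q(A)$. Every response is a linear combination of such responses. This proves the assertions for arbitrary $A$.

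*Step II: a compactification.* With homogeneous coordinates $\zeta_s$, $s\in S\cup\{0\}$, let

$$\mathcal X=\{\zeta_{e_j}\zeta_{-e_j}=\zeta_0^2,\ j=1,\dots,d\}\subset\mathbb P^{2d}.$$

The part $\zeta_0\ne0$ is the torus $(\mathbb C^*)^d$, with $\zeta_s/\zeta_0=z^s$. The rest has dimension $d-1$. It is a finite union of torus orbits, on each of which $\zeta$ has a fixed support containing no opposite pair. Put

$$\Phi=\sum_s\zeta_s\,w^TA_sv,\qquad D_j\Phi=\sum_ss_j\zeta_s\,w^TA_sv.$$

The forms $\Phi$ make up a linear system without base points. Bertini's theorem gives the following property of a generic $A$.

**(B)** *For every torus orbit $O\subset\mathcal X$, the equation $\Phi=0$ defines a smooth hypersurface in $\mathbb M\times O$ and in $\Delta\times O$.*

*Step III: differential equations.* For $X\in\mathcal V_1$ invertible on the unit torus, let $u_\alpha(X)$ be the mean of $z^\alpha/\det X(z)$ over that torus. By Cramer's rule, for large $|\lambda|$ the response $g_{A,E}$ is a finite combination of the functions $u_\alpha(\lambda I-A)$, with coefficients polynomial in $\lambda$.

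Write $\partial_{s,ij}=\partial/\partial(X_s)_{ij}$. Let $\mathcal N$ be the closed cone of all arrays $\xi_{s,ij}=\zeta_sw_iv_j$ with $[\zeta]\in\mathcal X$. The function $u_\alpha$ satisfies two kinds of equations.

First, $q(\partial)u_\alpha=0$ for every homogeneous polynomial $q$ that vanishes on $\mathcal N$. For a matrix variable $G$,

$$\partial_{ij}\partial_{kl}\frac1{\det G}=\frac{(G^{-1})_{ji}(G^{-1})_{lk}+(G^{-1})_{jk}(G^{-1})_{li}}{\det G}$$

is symmetric in $j$ and $l$. So the $2\times2$ minors of $(\partial_{ij})$ annihilate $1/\det G$. For fixed $z$, the polynomial $q((z^s\eta_{ij}))$ vanishes on rank-one matrices $\eta$, and hence lies in the ideal of their $2\times2$ minors. Thus $q(\partial)$ annihilates the integrand.

Second, $u_\alpha$ is multiplied by a character when $X$ is multiplied on either side by a constant invertible matrix, or when $z$ is rotated. Differentiating gives first-order equations. At $\xi\in\mathcal N$, their principal symbols are

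$$w^TF\Big(\sum_s\zeta_sX_s\Big)v,\qquad w^T\Big(\sum_s\zeta_sX_s\Big)Fv\quad(F\in\mathcal V_0),\qquad\sum_ss_j\zeta_sw^TX_sv.\tag{16}$$

Let $A$ be generic, $\lambda_0\notin\mathrm{Cr}(A)$ and $X^0=\lambda_0I-A$. At $X=X^0$, the symbols (16) have no common zero in $\mathcal N\setminus\{0\}$. A zero with $\zeta_0\ne0$ would solve (3), and a zero with $\zeta_0=0$ would contradict (B).

*Step IV: finite generation.* By the Nullstellensatz, for some $l$ every monomial $\xi^\beta$ of degree $l$ lies in the ideal generated by the equations of $\mathcal N$ and the first-order symbols at $X^0$. This is the surjectivity of a linear map that depends polynomially on $X$. That map has a right inverse which is rational in $X$ and regular at $X^0$.

Applying the corresponding differential operators expresses each $\partial^\beta u_\alpha$ with $|\beta|=l$ through derivatives of lower order, with rational coefficients regular at $X^0$. On the line $X=\lambda I-A$, the derivatives of order less than $l$ therefore generate a finitely generated $\mathcal O_{\lambda_0}$-module that is stable under $d/d\lambda$. A finite sum of these modules contains $g_{A,E}$. Hence $\lambda_0$ is regular. ■

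## Appendix B
## Proof of Lemma 4

*Step I: a resolution.* The variety $\mathcal X$ of Appendix A is an integral complete intersection of dimension $d$, with dualizing sheaf $\mathcal O(-1)$. Consequently:

- the sections of $\mathcal O_{\mathcal X}(r)$, $r\geq0$, are the scalar Laurent polynomials of degree at most $r$;
- $\mathcal O_{\mathcal X}$ has no higher cohomology;
- for $r<0$, the sheaf $\mathcal O_{\mathcal X}(r)$ has cohomology only in degree $d$.

Let $\Theta=T_{\mathbb M}(-\log\Delta)$ be the bundle of vector fields tangent to $\Delta$. On $\mathbb M\times\mathcal X$, put

$$\mathcal E=\Theta\oplus\mathcal O^d,\qquad L=\mathcal O_{\mathbb M}(\Delta)\boxtimes\mathcal O_{\mathcal X}(1).$$

The rank of $\mathcal E$ is $2n-2+d=\dim(\mathbb M\times\mathcal X)$. For $\varepsilon\in\{0,1\}$, the sections of $L\otimes\mathcal O_{\mathcal X}(\varepsilon)$ are the functions $\operatorname{tr}\Pi X(z)$ with $X\in\mathcal V_{1+\varepsilon}$. In particular, $f$ is a section of $L$. Define $\psi:\mathcal E\to L$ by sending $\xi\in\Theta$ to $\xi f$, and the $j$th basis vector of $\mathcal O^d$ to $D_jf$.

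The map $\psi$ has no zero outside $Y\times(\mathbb C^*)^d$. To see this, we first check that $\Phi=0$ at such a zero. On $\Delta$, with local equation $t$, this follows from

$$t\partial_t(\Phi/t)=(t\partial_t\Phi-\Phi)/t.$$

Where $\zeta_0=0$, the support of $\zeta$ has no opposite pair, so the equations $D_j\Phi=0$ make every term of $\Phi$ vanish. Once $\Phi=0$, the vanishing of $\psi$ says that $d\Phi$ vanishes along the stratum $\Delta\times O$ or $Y\times O$ through the point. This contradicts (B).

By Lemma 2, the zero scheme of $\psi$ is therefore the reduced finite set of critical points, and the components of $\psi$ are local coordinates there. So the Koszul complex with terms

$$\mathcal K_k=\textstyle\bigwedge^k\mathcal E\otimes L^{1-k}\otimes\mathcal O_{\mathcal X}(\varepsilon),\qquad k\ge1,$$

resolves the sheaf of sections of $L\otimes\mathcal O_{\mathcal X}(\varepsilon)$ that vanish at the critical points.

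Vector fields on $\mathbb M$ come from pairs of linear maps. Those tangent to $\Delta$ are $(v,w)\mapsto(Kv,-K^Tw)$. Thus the image of $H^0(\mathcal K_1)$ consists of the expressions $[K,A]+\sum_jc_jD_jA$ with $K$ and $c_j$ of degree at most $\varepsilon$. Splitting the resolution into short exact sequences shows that the codimension of this image in $\mathcal V_{1+\varepsilon}\cap\ker\mathrm{ev}_A$ is at most

$$\sum_{k\ge2}\dim H^{k-1}(\mathcal K_k).\tag{17}$$

*Step II: cohomology on $\mathbb M$.* Write $\Omega^e_{\log}=\Omega^e_{\mathbb M}(\log\Delta)$, and let $(t)$ denote a twist by $t\Delta$. Since the canonical divisor of $\mathbb M$ is $-n\Delta$,

$$\big(\textstyle\bigwedge^a\Theta\big)(1-k)\cong\Omega^e_{\log}(t),\qquad e=2n-2-a,\quad t=n-k.\tag{18}$$

We use the exact sequences

$$0\to\Omega^e_{\mathbb M}\to\Omega^e_{\log}\to\Omega_\Delta^{e-1}\to0,\qquad0\to\Omega^{e-1}_{\log}(-1)\to\Omega_{\mathbb M}^{e-1}\to\Omega_\Delta^{e-1}\to0.\tag{19}$$

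*(a)* If $t<0$ and $e+q<2n-2$, then $H^q(\Omega^e_{\log}(t))=0$. Indeed, the Akizuki–Nakano theorem [18] states that $H^q(\Omega^e\otimes N^{-1})=0$ for ample $N$ on a projective manifold of dimension greater than $e+q$. Apply it on $\mathbb M$ and on $\Delta$ in the first sequence.

*(b)* If $t\ge0$ and $e\ge2t$, then $H^q(\Omega^e_{\log}(t))$ embeds in $H^{q+t}(\Omega_{\log}^{e-t})$. For $t\ge1$, Bott's formula [17] gives $H^q(\mathbb P^{n-1},\Omega^j(t))=0$ unless $q=0$ and $j<t$. By the Künneth formula, $\Omega^j_{\mathbb M}(t)$ then has no cohomology when $j\ge2t-1$. Hence (19) gives injections

$$H^q(\Omega^e_{\log}(t))\hookrightarrow H^q(\Omega_\Delta^{e-1}(t))\hookrightarrow H^{q+1}(\Omega_{\log}^{e-1}(t-1)),$$

and we iterate.

*(c)* The space $H^q(\Omega^e_{\log})$ has dimension one if $0\le q=e\le n-1$, and is zero otherwise. By Deligne [19], it is the $e$th graded piece of the Hodge filtration on $H^{q+e}(Y,\mathbb C)$. The projection $Y\to\mathbb P^{n-1}$ is a bundle of affine spaces, so it induces an isomorphism of mixed Hodge structures.

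*Step III: evaluation of (17).* The bundle $\bigwedge^k\mathcal E$ is the sum of the $\bigwedge^a\Theta\otimes\bigwedge^{k-a}\mathbb C^d$ with $k-d\le a\le k$. For $k\ge2$, (18) gives $e\ge2t+k-2\ge2t$.

Suppose first that $1-k+\varepsilon<0$. The factor from $\mathcal X$ has cohomology only in degree $d$, so we need $H^q(\Omega^e_{\log}(t))$ with $q=k-1-d$. If $t<0$, then $e+q\le2n-3$, and this group vanishes by (a). If $t\ge0$, it embeds by (b) in $H^{n-1-d}(\Omega_{\log}^{e-t})$. The latter vanishes by (c), because $d\ge2$ gives

$$e-t\ge n-2>n-1-d.$$

This covers every $k\geq2$ when $\varepsilon=0$, and proves part 1).

For $\varepsilon=1$, only $k=2$ remains. The factor from $\mathcal X$ is trivial, so $q=1$ and $t=n-2$. By (b), the group embeds in $H^{n-1}(\Omega_{\log}^{n-a})$. By (c), this vanishes unless $a=1$, when it has dimension one. The summand $a=1$ occurs $d$ times, so (17) is at most $d$.

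The $d$ elements $(D_jA)A$ lie in $\mathcal V_2\cap\ker\mathrm{ev}_A$. It remains to check that they are independent modulo the image of $H^0(\mathcal K_1)$. If $\sum_j\gamma_j(D_jA)A=[K,A]+\sum_jc_jD_jA$, the coefficient of $z_j^2$ gives

$$\gamma_jA_{e_j}^2=[K_{e_j},A_{e_j}]+c_{j,e_j}A_{e_j}.$$

The eigenvalues of $A_{e_j}$ are distinct and nonzero. Comparing diagonals in an eigenbasis gives $\gamma_j=0$. This proves part 2). ■

## Appendix C
## Proof of Lemma 7

Let $G=\mathrm{PGL}_n\times(\mathbb C^*)^d$ act by similarities and scalings, and put $\nu=\dim\mathcal V_1=(2d+1)n^2$.

*Step I: networks with a continuous stabilizer.* Let $\mathcal J$ be the set of $(X,K,c)\in\mathcal V_1\times\mathcal V_0\times\mathbb C^d$ satisfying

$$\operatorname{tr}K=0,\qquad(K,c)\ne0,\qquad[K,X]+\sum_jc_jD_jX=0.$$

We claim that $\dim\mathcal J<\nu$. If $K=0$ and exactly $l\ge1$ of the $c_j$ are nonzero, then $2l$ coefficients of $X$ vanish. This part has dimension $\nu-2ln^2+l<\nu$.

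If $K\ne0$, choose $v$ with $v$ and $Kv$ independent. For any scalar $a$, the map $F\mapsto([K,F]+aF)v$ is onto $\mathbb C^n$. Hence each $X_s$, $s\in S$, lies in a subspace of dimension at most $n^2-n$. The variety of commuting pairs of matrices has dimension $n^2+n$ [20], so $(K,X_0)$ ranges over a set of dimension at most $n^2+n-1$. This part of $\mathcal J$ has dimension at most

$$(n^2+n-1)+d+2d(n^2-n)<\nu.$$

*Step II: transcendence degrees.* Apply to $(A',E')$ an element of $G$ that is generic over $\overline{\mathbb Q(A')}$, and call the result $(A'',E'')$. The response is unchanged. By Lemma 3, the elements of $\mathrm{Cr}(A)$ are algebraic over both $\mathbb Q(A')$ and $\mathbb Q(A'')$.

By (G3), (5) and Lemma 4.1, the set $\mathrm{Cr}(A)$ has transcendence degree $\dim\mathcal H_1\ge\nu-\dim G$. Let $k$ be the dimension of the stabilizer of $A'$. Then $A''$ has transcendence degree $\dim G-k$ over $\overline{\mathbb Q(A')}$, and at least as much over the subfield $\mathbb Q(\mathrm{Cr}(A))$. Therefore

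$$\operatorname{trdeg}\mathbb Q(A'')\ge(\nu-\dim G)+(\dim G-k)=\nu-k.$$

If $k\ge1$, choose $(K,c)$ in the Lie algebra of the stabilizer of $A''$, generic over $\mathbb Q(A'')$. Then $(A'',K,c)\in\mathcal J$ has transcendence degree at least $\nu$. Since $\mathcal J$ is defined over $\mathbb Q$, this contradicts Step I. So $k=0$, and $A''$ is generic.

Lemma 3 now gives $\mathrm{Cr}(A)\subset\mathrm{Cr}(A'')$. By (G2), these finite sets have the same cardinality, so they are equal. ■
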